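# Social Learning Against Adversaries Who Do Not Know the Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inferential attacker tries to mislead a social learning network while appearing to follow the protocol, and without knowing the true state. We determine exactly when this is possible for a continuous state. The adversaries may collude, randomize, use unlimited memory, and see every signal in the network. We show that they can escape detection if and only if a Fisher information condition holds. When it fails, one explicit test exposes every successful attack almost surely. As a consequence, the classical redundancy requirements for resilient inference do not apply to such adversaries. For a generic nonlinear model with a $d$-dimensional state and scalar signals, $d+1$ agents expose any coalition of $f<d$ adversaries, and $d+f+1$ agents are necessary and sufficient to learn the state despite $f<d/2$ adversaries. If the adversaries know the state, these tasks require at least $d+f$ and $d+2f$ agents.

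## 1. Introduction and related work

In social learning, agents infer an unknown state by combining private signals with the beliefs of their neighbors [3, 4]. Ntemos, Bordignon, Vlaski and Sayed [1, 2] studied *inferential attacks*, in which some agents run the protocol with fake likelihood functions. Their adversaries are *agnostic*: they do not know the state. For two hypotheses, they showed that one informative adversary can mislead a network that has no detection mechanism. They describe such adversaries as blending in, but do not study whether an attack can survive inspection. The detector in [6] uses public beliefs to locate agents whose data are i.i.d. under a wrong hypothesis. It does not address adaptive strategies.

Guarantees against arbitrary strategies come from the Byzantine model [5], in which the adversaries know everything. In that model, recovery from $f$ adversaries requires the state to remain identifiable after any $2f$ agents are removed. This was shown for linear systems in [7], and in a form that covers nonlinear observations in [8].

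For linear observations, ignorance of the state costs the attacker nothing, because a constant offset suffices [9]. The stealthy attacks on nonlinear systems in [10] do use the true state. One might expect an attacker who sees all the data to replace the state by an estimate. Stealth criteria based on divergence per unit time [11] would accept such an attack, since its divergence can be kept logarithmic in time.

We address three questions. When can agnostic adversaries mislead the network and escape every test? Can the network learn with less redundancy than the Byzantine model demands? How fast does evidence against an attack accumulate?

With finitely many hypotheses, the adversaries can guess the state. With a continuous state, their uncertainty remains of the same order as that of the network at all times. We show that this has a lasting effect. Theorem 1 gives a necessary and sufficient condition for blending in. Theorem 2 gives a learning rule, and Theorem 3 shows that for generic models and $f<d/2$ it uses the least possible number of agents. Theorem 4 gives polynomial upper and lower bounds on the probability of remaining undetected.

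Our test examines the fluctuations of the reports. Related ideas appear in dynamic watermarking [12], which injects a secret signal, and in the detection of particular learned attacks on power grids [13]. Here nothing is secret and every agnostic strategy is covered. The logarithmic averages we use come from almost sure limit theory [14]. Our main inequality is a pathwise relative of the Bayesian Cramér–Rao bound [15] and of the almost everywhere convolution theorem [16, Ch. 8].

## 2. System Model

The set $\mathcal N=\mathcal N^n\cup\mathcal N^m$ consists of $N$ agents, each normal or malicious. The state $\theta^\star$ lies in a compact box $\Theta\subset\mathbb R^d$ with nonempty interior. At time $i\ge1$, agent $k$ observes $\zeta_{k,i}\sim L_k(\cdot|\theta^\star)$, independently across agents and time.

**Assumption 1 (Analytic observation models).** Each $L_k(\cdot|\theta)$ is either a positive distribution on a finite alphabet or a Gaussian distribution with identity covariance. The probabilities, or the mean, are real-analytic on a neighborhood of $\Theta$.

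After passing to minimal sufficient statistics, we may assume that distinct signals give non-proportional likelihood functions.

Let $\gamma_k(\theta)$ be the vector $2\sqrt{L_k(\cdot|\theta)}$ in the finite case, and the mean in the Gaussian case. For $\mathcal S\subseteq\mathcal N$, let $\gamma_{\mathcal S}$ stack these vectors, and let $D_{\mathcal S}(\theta)$ be its Jacobian. Then $|D_{\mathcal S}(\theta)v|^2$ is the Fisher information of $\mathcal S$ in direction $v$. We omit the subscript when $\mathcal S=\mathcal N$.

**Assumption 2 (Global identifiability).** For Lebesgue almost every $\theta$, no other state has the same value of $\gamma$.

**Assumption 3 (Network and initial beliefs).** The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, with Perron vector $u$. The initial beliefs are positive continuous densities on $\Theta$.

## 3. Social Learning with Agnostic Adversaries

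The normal agents follow the log-linear rule

$$
\psi_{k,i}(\theta)\propto L_k(\zeta_{k,i}|\theta)\,\mu_{k,i-1}(\theta),\qquad
\mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}} .
$$

An adversary replaces the likelihood factor by a function of its choice, which may change in every round.

As in [6], a monitor sees the public beliefs $\psi_{k,i}$. We assume that it knows $A$, the initial beliefs and the models, so it can compute each likelihood factor up to a constant. A factor that is not proportional to $L_k(z|\cdot)$ for any signal $z$ exposes its sender at once. We therefore describe an attack by its *reports* $z_{k,i}$. Normal agents report $z_{k,i}=\zeta_{k,i}$.

A strategy is *agnostic* if the reports at time $i$ are measurable functions of the true signals of **all** agents up to and including time $i$, and of an independent random seed whose law does not depend on $\theta^\star$. An *informed* strategy may also use $\theta^\star$. An agnostic strategy can be tailored to any single state, so our guarantees hold for every strategy at almost every state.

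An *alarm* is a stopping time $\tau$ for the reports. It has *level* $\alpha$ if, without an attack, $\mathbb P(\tau<\infty)\le\alpha$ at every state. The network is *misled* if all beliefs in some neighborhood of $\theta^\star$ tend to zero.

### 3.1. When adversaries can blend in

Suppose the monitor inspects a set $\mathcal S$ of agents, and the members of $\mathcal C\subseteq\mathcal S$ are normal. Put $\mathcal F=\mathcal S\setminus\mathcal C$ and $\mathcal K=\mathcal N\setminus\mathcal C$. The lies consistent with the data of $\mathcal C$ form the set

$$
\Lambda=\{(\theta,\gamma_{\mathcal F}(\theta')):\ \theta,\theta'\in\Theta,\ \theta'\ne\theta,\ \gamma_{\mathcal C}(\theta')=\gamma_{\mathcal C}(\theta)\}.
$$

**Definition (Forgery).** A forgery for $(\mathcal S,\mathcal C)$ is a nonempty embedded $C^3$ manifold $\Gamma\subseteq\Lambda$ such that, at every $(\theta,a)\in\Gamma$,

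$$
\text{each }v\in\mathbb R^d\text{ extends to a tangent vector }(v,w)\text{ of }\Gamma\text{ with }|w|\le|D_{\mathcal K}(\theta)v|. \tag{1}
$$

We next define the test. Let $x_{k,i}$ be the empirical version of $\gamma_k$ after $i$ reports. It is twice the square root of the empirical distribution in the finite case, and the sample mean in the Gaussian case. Let $\Sigma_{\mathcal S}(\theta)$ be block diagonal, with blocks $I-\frac14\gamma_k\gamma_k^{\mathsf T}$ in the finite case and $I$ in the Gaussian case. With $e_i=x_{\mathcal S,i}-\gamma_{\mathcal S}(\theta)$ and $H_j=\sum_{i\le j}1/i$, define

$$
\Delta_t(\mathcal S,\theta)=\max_{j\le t}\ \max\Big\{j^{0.45}|e_j|,\ \ H_j^{-3/4}\Big\|\sum_{i\le j}e_ie_i^{\mathsf T}-H_j\Sigma_{\mathcal S}(\theta)\Big\|\Big\}. \tag{2}
$$

The first term checks that the reports fit $\theta$. The second checks that they approach their limit as independent honest samples would. The statistic is continuous in $\theta$ and nondecreasing in $t$, with limit $\Delta_\infty$.

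**Theorem 1 (Exact condition for blending in).** *Under Assumptions 1–3, the following hold.*

1. *Suppose $(\mathcal N,\mathcal N^n)$ has no forgery. Given $\alpha>0$, the alarm*
$$\tau=\inf\{t:\min_\theta\Delta_t(\mathcal N,\theta)>B\}$$
*has level $\alpha$ for large $B$. For every agnostic strategy and almost every $\theta^\star$, almost surely either $\tau<\infty$ or all beliefs concentrate at $\theta^\star$.*

2. *Suppose $(\mathcal N,\mathcal N^n)$ has a forgery. Then there are an agnostic strategy and a nonempty open set of states with the following property. At each of these states, and for every alarm of level less than one, with positive probability the network is misled and $\tau=\infty$.*

*Proof.* See Appendices B and C. ∎

In the second case we say that the coalition *can blend in*. The alarm in the first case does not depend on the coalition.

Condition (1) can be read as follows. If the state moves by $v$, the lie must move by some $w$ to remain consistent with the normal reports. The adversaries could infer this movement from the normal signals, but their reports would then be correlated with those signals. They must therefore use their own signals, which move by only $|D_{\mathcal K}v|$. Amplifying these signals also amplifies their noise, and (2) detects that too.

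### 3.2. Learning with less redundancy

Suppose there are at most $f$ adversaries. We call the state *learnable* if some sequence of estimators based on the reports converges almost surely to $\theta^\star$, for every such coalition, every strategy, and almost every $\theta^\star$. Consider the rule

$$
(\widehat{\mathcal S}_t,\widehat\theta_t)\in\arg\min\{\Delta_t(\mathcal S,\theta):\ |\mathcal S|=N-f,\ \theta\in\Theta\}. \tag{3}
$$

**Theorem 2 (Learning under attack).** *Under Assumptions 1 and 2, suppose that no pair $(\mathcal S,\mathcal C)$ with $|\mathcal S|=N-f$ and $|\mathcal S\setminus\mathcal C|\le f$ has a forgery. Then rule (3) learns the state against $f$ agnostic adversaries.*

*Proof.* See Appendix B. ∎

To count agents, let each signal be binary or scalar Gaussian, with mean $g_k(\theta)$. Call a property *generic* if, starting from any analytic $g_1,\dots,g_N$, it holds for Lebesgue almost every perturbation of these functions by polynomials of degree at most $4d+3$. Only perturbations that keep the binary means in $(0,1)$ are considered.

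**Theorem 3 (Number of agents required).** *The following properties are generic.*

1. *If $N\ge d+1$, then Assumption 2 holds and no agnostic coalition of fewer than $d$ agents can blend in. If $N=d+1\ge3$, every coalition of $d$ agents can.*

2. *If $1\le f<d/2$, the state is learnable against $f$ agnostic adversaries if and only if*
$$N\ge d+f+1.$$

3. *If $d<N<d+f$, any $f$ informed adversaries can blend in. If $1\le f<d/2$ and $N<d+2f$, the state is not learnable against $f$ informed adversaries.*

*Proof.* See Appendix D. ∎

Agents that merely stop providing information already force $N\ge d+f$. Thus, up to one agent, agnostic liars cost no more redundancy than silent agents. With $N=d+1$, two informed adversaries can blend in, whereas $d-1$ agnostic ones cannot.

### 3.3. Speed of exposure

**Theorem 4 (Polynomial bounds).** *Under Assumptions 1 and 2, the following hold.*

1. *Let $\mathcal C\subseteq\mathcal S$ be normal, and let $\Omega\subset\operatorname{int}\Theta\times\Theta$ be compact. Suppose that at each $(\theta,\theta')\in\Omega$ the matrix $D_{\mathcal S}(\theta')$ is injective and, for some $v$, no $v'$ satisfies*
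$$D_{\mathcal C}(\theta')v'=D_{\mathcal C}(\theta)v,\qquad|D_{\mathcal F}(\theta')v'|\le|D_{\mathcal K}(\theta)v|.$$
*Draw $\theta^\star$ uniformly. There is $c>0$ such that, for every $B$, all $t\ge t_0(B)$ and all agnostic strategies,*
$$\mathbb P\big(\exists\theta':(\theta^\star,\theta')\in\Omega,\ \Delta_t(\mathcal S,\theta')\le B\big)\le t^{-c}.$$

2. *Suppose the normal agents alone fail to identify a set of states of positive measure. Then there are an agnostic strategy, a ball $U$, a map $\chi:U\to\Theta$ without fixed points, and constants $B,c'$ such that*
$$\mathbb P\big(\tau>t,\ \Delta_t(\mathcal N,\chi(\theta^\star))\le B\big)\ge t^{-c'}$$
*for all $\theta^\star\in U$, all $t\ge2$ and all alarms of level $1/2$.*

*Proof.* See Appendix E. ∎

The saving in agents therefore has a cost in time. Where detection relies on the adversaries' ignorance, no test has an exponentially small miss probability.

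## 4. Examples

**Linear observations.** Let the Gaussian means be $G_k\theta$, and let $b\neq0$ satisfy $G_{\mathcal C}b=0$. For small $b$, the graph of $\theta\mapsto G_{\mathcal F}(\theta+b)$ over a small ball is a forgery. This recovers the offset attack of [9]. The gain in Theorem 3 comes from nonlinearity.

**Localization.** Five agents at points $p_1,\dots,p_5\in\mathbb R^3\setminus\Theta$ observe their distances to a source $\theta$ in Gaussian noise. Assume that no four points are coplanar, and that no line through two of them is perpendicular to the plane of the other three. Let $f=1$.

Four distances determine $\theta$. Up to relabeling, it therefore suffices to check $\mathcal C=\{3,4,5\}$, $\mathcal F=\{1\}$ and $\mathcal K=\{1,2\}$. The only possible false state is the mirror image $\theta^\sharp$ of $\theta$ in the plane of $p_3,p_4,p_5$. A forgery would be an open piece of the graph of

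$$\theta\mapsto|\theta^\sharp-p_1|=|\theta-p_1^\sharp|.$$

By (1), every $v$ orthogonal to $\theta-p_1$ and $\theta-p_2$ would be orthogonal to $\theta-p_1^\sharp$. This holds on an open set only if $p_1,p_2,p_1^\sharp$ are collinear, which we excluded. Hence rule (3) locates the source despite any one agnostic adversary.

If the mirror plane meets the interior of $\Theta$, no rule can do so against an informed adversary. Agent 1 imitating $\theta^\sharp$ at state $\theta$ produces the same law of reports as agent 2 imitating $\theta$ at state $\theta^\sharp$.

## 5. Conclusions

We characterized when adversaries who do not know a continuous state can mislead a network without being detected. We also found the exact number of agents needed to learn in generic scalar models with $f<d/2$. The results assume a monitor that sees all public beliefs and knows the models exactly. The condition in Theorem 2 is only shown to be sufficient in general. The number of agents needed when $f\ge d/2$ and the best exponents in Theorem 4 remain open.

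## Appendix A. Preliminaries

We use the following known results.

**(F1)** *Hanson–Wright inequality* [17]. If $X$ has independent, centered, uniformly sub-Gaussian coordinates, then
$$\mathbb P(|X^{\mathsf T}MX-\mathbb EX^{\mathsf T}MX|>b)\le2\exp\big(-c\min\{b^2/\|M\|_F^2,\ b/\|M\|\}\big).$$

**(F2)** *Hardy's inequality.* The map from a sequence to its running averages has norm at most 2 on $\ell^2$. So does its adjoint, $(\delta_i)\mapsto(\sum_{i\ge s}\delta_i/i)_s$.

**(F3)** *Kabanov–Liptser–Shiryaev criterion* [18, Ch. VII, §6]. Let $P,Q$ be laws of a random sequence, with $Q\ll P$ on every finite horizon. If the squared Hellinger distances between their one-step conditional laws are $Q$-a.s. summable, then $Q\ll P$.

**(F4)** *Carter's theorem* [19]. For a finite alphabet with probabilities bounded below, there are state-independent Markov kernels, in both directions, between $\ell$ independent signals and one draw from $\mathsf N(\gamma_k(\theta),I/\ell)$. Their total variation error is $O(\ell^{-1/2})$, uniformly in $\theta$. For Gaussian signals, exact kernels exist by sufficiency.

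**(F5)** *Globally subanalytic sets* [20], called *definable* below. They include semialgebraic sets and graphs of analytic functions restricted to compact boxes. They are closed under Boolean operations, products, projections and taking tangent bundles. For each $r$, every definable set is a finite union of definable embedded $C^r$ manifolds. A definable subset of such a manifold has nonempty relative interior if it has the same dimension. A definable family of nonempty sets, indexed by an open set, has a definable selection that is $C^r$ on a dense open subset.

If $D$ were nowhere injective, the constant rank theorem would contradict Assumption 2. By analyticity, $D$ is injective almost everywhere. By (F5), there is an open definable set $\Theta^\circ\subset\Theta$ of full measure on which $D$ is injective and the state is identified by $\gamma$. Near each of its points, $\gamma$ has a smooth left inverse $\rho$.

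Let $y_i$ be the empirical version of $\gamma$ computed from the *true* signals. Define $\xi_{k,i}=\zeta_{k,i}-\gamma_k(\theta^\star)$ in the Gaussian case. In the finite case, define
$$\xi_{k,i}(z)=\frac{\mathbb 1\{\zeta_{k,i}=z\}-L_k(z|\theta^\star)}{\sqrt{L_k(z|\theta^\star)}}.$$
The vectors $\xi_i$ are i.i.d., centered and uniformly sub-Gaussian, with covariance $\Sigma=\Sigma(\theta^\star)\preceq I$. Write $\bar\xi_i$ for their running average, $L$ for the joint likelihood and $D=D(\theta^\star)$. Direct computation gives, for fixed $v$ and small $|h|$,

$$
\Sigma D=D,\qquad y_i=\gamma(\theta^\star)+\bar\xi_i+O(|\bar\xi_i|^2), \tag{4}
$$

$$
\log\frac{L(\zeta_i|\theta^\star+hv)}{L(\zeta_i|\theta^\star)}\ge h\,\xi_i\cdot Dv-Ch^2(1+|\xi_i|). \tag{5}
$$

Sub-Gaussianity gives

$$
\mathbb P(|\bar\xi_i|>b\,i^{-0.45})\le C\exp(-cb^2i^{0.1}). \tag{6}
$$

For a finite set $T$ of times, put $H_T=\sum_{i\in T}1/i$. For a unit vector $q$, the sum $\sum_{i\in T}(q\cdot\bar\xi_i)^2$ is a positive semidefinite quadratic form in the variables $q\cdot\xi_s$. Its matrix has trace $H_T$ and, by (F2), norm at most 4. Its squared Frobenius norm is thus at most $4H_T$. By (F1) and polarization,

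$$
\mathbb P\Big(\Big\|\sum_{i\in T}\bar\xi_i\bar\xi_i^{\mathsf T}-H_T\Sigma\Big\|>b\Big)\le C\exp\big(-c\min\{b^2/H_T,\ b\}\big). \tag{7}
$$

**Lemma 1 (Normal agents pass).** *If $\mathcal S$ is normal, then $\mathbb P(\Delta_\infty(\mathcal S,\theta^\star)>B)\to0$ as $B\to\infty$, uniformly in $\theta^\star$.*

*Proof.* Let $b\ge1$. Apply (6) at all times, and (7) to $T=\{1,\dots,2^j\}$ with threshold $bH_T^{3/4}$. The sum of the failure probabilities tends to zero as $b\to\infty$. Between dyadic times, the matrix sum is monotone and the harmonic sum increases by at most 1. By (4), replacing $\bar\xi_i$ by $y_i-\gamma(\theta^\star)$ changes every partial sum by at most $C\sum_i(|\bar\xi_i|^3+|\bar\xi_i|^4)=O(b^4)$. Hence $\Delta_\infty=O(b^4)$ outside the failure events. ∎

**Lemma 2 (Beliefs follow the reports).** *If $x_i\to\gamma(\theta')$, all beliefs concentrate on $\{\theta:\gamma(\theta)=\gamma(\theta')\}$.*

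*Proof.* Up to normalization and a bounded term,
$$\log\mu_{k,i}(\theta)=\sum_{s\le i}\sum_\ell[A^{i-s+1}]_{\ell k}\log L_\ell(z_{\ell,s}|\theta).$$
Apart from terms free of $\theta$, each log-likelihood is affine in the report or in its indicator vector. These vectors have convergent averages and are therefore $o(s)$. Also, $A^j\to u\mathbb 1^{\mathsf T}$ geometrically. Hence $i^{-1}\log\mu_{k,i}$ converges uniformly, up to normalization, to $-\sum_\ell u_\ell D_{KL}(L_\ell(\theta')\|L_\ell(\theta))$. This continuous function is maximal exactly on the stated set. ∎

## Appendix B. Proofs of Theorem 1, part 1, and Theorem 2

In this appendix $\theta^\star$ is uniform on $\Theta$, the agents in $\mathcal C$ are normal, and the others use any agnostic strategy. An almost sure statement then holds at almost every state.

**Lemma 3 (Information inequality).** *Let $\theta_0\in\operatorname{int}\Theta$, and let $\phi(y,x)$ be a real $C^2$ function near $(\gamma(\theta_0),x^0)$, where $x=(x_{\mathcal C},x_{\mathcal F})$. Denote its partial derivatives by $\phi_y,\phi_{\mathcal C},\phi_{\mathcal F}$. Suppose that at this point, for some $v$,*

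$$
\kappa:=\phi_yDv+\phi_{\mathcal C}D_{\mathcal C}v-|\phi_{\mathcal F}|\,|D_{\mathcal K}v|>0. \tag{8}
$$

*Then there are a neighborhood $W$ of $(\theta_0,x^0)$ and $c>0$ with the following property. For every $B$, all $t\ge t_0(B)$ and all strategies, the probability that some $\theta'$ satisfies*

$$
(\theta^\star,\gamma_{\mathcal S}(\theta'))\in W,\qquad\phi(\gamma(\theta^\star),\gamma_{\mathcal S}(\theta'))=0,\qquad\Delta_t(\mathcal S,\theta')\le B \tag{9}
$$

*is at most $t^{-c}$.*

*Proof.* Choose $W$ so that the expression in (8) is at least $\kappa/2$ on $W$, and the corresponding arguments of $\phi$ stay in a compact subset of its domain. Require also that the first coordinates of $W$ lie in a closed ball $U\subset\operatorname{int}\Theta$. Let $T=\{i:\sqrt t<i\le t\}$ and $H=H_T\sim\frac12\log t$. Constants $\lambda,\varepsilon>0$ will be chosen at the end.

*Step 1: a change of measure.* Put $\delta_i=\phi(y_i,x_{\mathcal S,i})$ if $i\in T$ and this value is defined and has modulus at most $i^{-0.4}$. Otherwise put $\delta_i=0$. Thus $\delta_i$ is a function of the seed and of the signals up to time $i$, and its definition does not involve $\theta^\star$. Define

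$$
G_s=\sum_{i\le s}\frac{\delta_i}{i},\qquad h_s=G_t-G_{s-1},\qquad
R=\mathbb 1_U(\theta^\star)\prod_{s\le t}\frac{L(\zeta_s|\theta^\star+\lambda h_sv)}{L(\zeta_s|\theta^\star)}.
$$

All $G_s$ are $O(t^{-0.2})$. Fix the seed and write $\mathbb ER$ as an integral over the signals and $\theta^\star$. For fixed signals, substitute $\vartheta=\theta^\star+\lambda G_tv$. This is a translation, and for large $t$ it maps $U$ into a fixed, slightly larger closed ball $U'\subset\operatorname{int}\Theta$. Hence

$$
\mathbb ER\le\frac1{\operatorname{vol}\Theta}\int_{U'}\int\prod_{s\le t}L(\zeta_s|\vartheta-\lambda G_{s-1}v)\,d\zeta\,d\vartheta\le1. \tag{10}
$$

The inner integral equals one because $G_{s-1}$ depends only on earlier signals.

*Step 2: a good event.* By (6), (7), a Chernoff bound and (10), the following hold for large $t$ outside an event of probability $t^{-c}$, where $c=c(\varepsilon)>0$ and $C_0$ depends only on the model:

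- $|\bar\xi_i|\le i^{-0.45}$ and $\sum_{s\le i}(1+|\xi_s|)\le C_0i$ for all $i\in T$;
- $\|\sum_{i\in T}\bar\xi_i\bar\xi_i^{\mathsf T}-H\Sigma\|\le\varepsilon H$ and $\sum_{t/2<i\le t}|\bar\xi_i|^2\le\varepsilon H$;
- $R\le e^{\varepsilon H}$.

Suppose that these hold and that $\theta'$ satisfies (9). The rest of the argument is deterministic, so $\theta'$ may depend on all the data.

*Step 3: correlation with the score.* For scalar sequences write $\langle a,b\rangle=H^{-1}\sum_{i\in T}a_ib_i$. For scalar or vector sequences write $\|a\|_T^2=H^{-1}\sum_{i\in T}|a_i|^2$. Let $e_i=x_{\mathcal S,i}-\gamma_{\mathcal S}(\theta')$. By (2),

$$
H^{-1}\sum_{i\in T}e_ie_i^{\mathsf T}=\Sigma_{\mathcal S}(\theta')+o(1),\qquad\sum_{t/2<i\le t}|e_i|^2=o(H). \tag{11}
$$

For large $t$, no $\delta_i$ with $i\in T$ is truncated. Expanding $\phi$ at $(\gamma(\theta^\star),\gamma_{\mathcal S}(\theta'))$ gives

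$$
\delta_i=\phi_y\bar\xi_i+\phi_{\mathcal C}e_{\mathcal C,i}+\phi_{\mathcal F}e_{\mathcal F,i}+O_B(i^{-0.9}). \tag{12}
$$

In particular, $\|\delta\|_T\le C_1$ for large $t$, with $C_1$ independent of $B$, $\lambda$ and $\varepsilon\le1$.

Since $\mathcal C$ is normal, $e_{\mathcal C,i}=\bar\xi_{\mathcal C,i}+b+O(i^{-0.9})$, where $b=\gamma_{\mathcal C}(\theta^\star)-\gamma_{\mathcal C}(\theta')$. Summing squares over $t/2<i\le t$ gives $t|b|^2=O(\varepsilon H)$. Therefore

$$
\|e_{\mathcal C}-\bar\xi_{\mathcal C}\|_T=O(\sqrt\varepsilon). \tag{13}
$$

Let $\sigma_i=\bar\xi_i\cdot Dv$, and split it as $\sigma^{\mathcal C}_i+\sigma^{\mathcal K}_i$ according to the agents. By (4), (13) and Step 2,

$$
\langle\phi_y\bar\xi+\phi_{\mathcal C}e_{\mathcal C},\sigma\rangle=\phi_yDv+\phi_{\mathcal C}D_{\mathcal C}v+O(\sqrt\varepsilon).
$$

The matrix in (11) is block diagonal, so (13) gives $\langle\phi_{\mathcal F}e_{\mathcal F},\sigma^{\mathcal C}\rangle=O(\sqrt\varepsilon)$. It is also bounded by $I$, so the Cauchy–Schwarz inequality gives

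$$
|\langle\phi_{\mathcal F}e_{\mathcal F},\sigma^{\mathcal K}\rangle|\le|\phi_{\mathcal F}|\,|D_{\mathcal K}v|+O(\sqrt\varepsilon).
$$

For large $t$ the implied constants do not depend on $B$. With (12), these bounds yield $\langle\delta,\sigma\rangle\ge\kappa/4$ when $\varepsilon$ is small.

*Step 4: contradiction.* Exchanging the order of summation gives $\sum_sh_s\,\xi_s\cdot Dv=H\langle\delta,\sigma\rangle$. Let $\bar h_s=\sum_{i\ge s}|\delta_i|/i\ge|h_s|$. The differences $\bar h_i^2-\bar h_{i+1}^2$ are nonnegative and vanish outside $T$. Summation by parts and (F2) give

$$
\sum_sh_s^2(1+|\xi_s|)\le C_0\sum_ii(\bar h_i^2-\bar h_{i+1}^2)=C_0\sum_s\bar h_s^2\le4C_0C_1^2H .
$$

By (5), $\log R\ge(\lambda\kappa/4-C_2\lambda^2)H$, with $C_2$ independent of $B,\lambda,\varepsilon$. Choose $\lambda=\kappa/(8C_2)$ and then a sufficiently small $\varepsilon<\kappa^2/(64C_2)$. This contradicts $R\le e^{\varepsilon H}$. ∎

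**Lemma 4 (False states fail).** *If $(\mathcal S,\mathcal C)$ has no forgery, then almost surely $\Delta_\infty(\mathcal S,\theta')=\infty$ for all $\theta'\ne\theta^\star$ simultaneously.*

*Proof.* Suppose the complementary event $E$ has positive probability. On $E$ we have $x_{\mathcal S,i}\to\gamma_{\mathcal S}(\theta')$ for some $\theta'\ne\theta^\star$. By the law of large numbers for $\mathcal C$, the point $p=(\theta^\star,\lim_ix_{\mathcal F,i})$ almost surely lies in $\Lambda$ on $E$.

Among definable subsets $\Gamma$ of $\Lambda$ lying over $\Theta^\circ$ and satisfying $\mathbb P(E,\,p\in\Gamma)>0$, choose one of least dimension. By (F5), we may take it to be a $C^3$ manifold.

Suppose (1) fails at $(\theta_0,a_0)\in\Gamma$ for some $v$. The tangent space is then disjoint from the compact convex set $\{(v,w):|w|\le|D_{\mathcal K}v|\}$. By separation, some linear functional $(\nu_\theta,\nu_a)$ vanishes on the tangent space and satisfies $\nu_\theta v>|\nu_a||D_{\mathcal K}v|$. Choose a $C^2$ function $\tilde\phi$ that vanishes on $\Gamma$ near $(\theta_0,a_0)$ and has this differential there. Then

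$$\phi(y,x)=\tilde\phi(\rho(y),x_{\mathcal F})$$

satisfies (8) with $x^0=(\gamma_{\mathcal C}(\theta_0),a_0)$. Apply Lemma 3, let $t\to\infty$, and take a union over integers $B$. This shows that $(\theta_0,a_0)$ has a neighborhood $V$ in $\Gamma$ with $\mathbb P(E,\,p\in V)=0$.

Countably many such neighborhoods cover the points where (1) fails. The definable set $\Gamma'\subseteq\Gamma$ where (1) holds therefore satisfies $\mathbb P(E,\,p\in\Gamma')>0$. By minimality it has the same dimension as $\Gamma$. Its relative interior is nonempty and is a forgery, a contradiction. ∎

*Proof of Theorem 1, part 1.* Lemma 1 gives the level. If $\tau=\infty$, the nested nonempty compact sets $\{\theta:\Delta_t(\mathcal N,\theta)\le B\}$ have a common point. By Lemma 4 this point is $\theta^\star$, so $x_i\to\gamma(\theta^\star)$. Lemma 2 and Assumption 2 complete the proof. ∎

*Proof of Theorem 2.* Let $\mathcal S_0$ consist of $N-f$ normal agents. By Lemma 1, $B_0=\Delta_\infty(\mathcal S_0,\theta^\star)$ is almost surely finite, and it bounds the minimum in (3). By monotonicity and continuity, any limit point $(\mathcal S,\theta')$ of the minimizers satisfies $\Delta_j(\mathcal S,\theta')\le B_0$ for every $j$. Lemma 4, with $\mathcal C=\mathcal S\cap\mathcal N^n$, gives $\theta'=\theta^\star$. ∎

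## Appendix C. Proof of Theorem 1, part 2

Here $\mathcal F=\mathcal K=\mathcal N^m$. We construct a strategy whose law dominates a mixture of honest laws at wrong states.

*Step 1: local geometry.* By (1), the projection of $\Gamma$ to the state is a submersion. We can therefore choose $(\theta_0,a_0)\in\Gamma$ with $\theta_0\in\Theta^\circ$. Near this point, write $\Gamma=\{(\theta,a(\theta,\beta))\}$, where $a$ is $C^3$, $a(\theta_0,0)=a_0$ and $\partial_\beta a$ is injective. The parameter $\beta$ may have dimension zero.

Let $\pi(\theta,z)$ be the point nearest to $z$ on the local slice $\{a(\theta,\beta)\}_\beta$. By the implicit function theorem, $\pi$ is $C^2$ on a neighborhood $\mathcal O$ of $(\theta_0,a_0)$. Choose small balls $U\subset\Theta^\circ$ around $\theta_0$ and $V$ around $0$, so that the corresponding part of $\Gamma$ lies compactly in $\mathcal O$.

Differentiating $\pi(\theta,a(\theta,\beta))=a(\theta,\beta)$ shows that, on $\Gamma$, the vector $\partial_\theta\pi\,v$ is the component of $\partial_\theta a\,v$ orthogonal to the slice. This is the shortest $w$ for which $(v,w)$ is tangent to $\Gamma$. Hence $|\partial_\theta\pi\,v|\le|D_{\mathcal F}v|$ on $\Gamma$. Using the pseudoinverse, define

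$$M(\theta,z)=(\partial_\theta\pi)(\theta,\pi(\theta,z))\,D_{\mathcal F}(\theta)^+.$$

Then $\|M\|\le1$ and $MD_{\mathcal F}=(\partial_\theta\pi)(\theta,\pi(\theta,z))$. Taylor's theorem gives

$$
\pi(\hat\theta,z)+M(\hat\theta,z)\big(\gamma_{\mathcal F}(\theta)-\gamma_{\mathcal F}(\hat\theta)\big)
=\pi(\theta,z)+O\big(|\theta-\hat\theta|^2+|\theta-\hat\theta|\,|z-\pi(\theta,z)|\big). \tag{14}
$$

*Step 2: an idealized strategy.* Let the true state be $\theta\in U$. Divide time into blocks of lengths $\ell_j=j^4$, and put $t_j=\ell_1+\dots+\ell_j$. Reserve the first $j^3$ rounds of block $j$ for estimation. Let $\hat\theta_j$ be $\rho$ applied to the empirical version of $\gamma$ from all reserved true signals before block $j$. Almost surely, $|\hat\theta_j-\theta|=O(j^{-2}\log j)$.

Block $j-1$ has $\ell_j'=\ell_j(1-O(1/j))$ unreserved rounds. Suppose for now that the coalition's signals in these rounds are replaced by one vector $Y_j\sim\mathsf N(\gamma_{\mathcal F}(\theta),I/\ell'_j)$. At the start of block $j$, the coalition computes

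$$
Z_j=\pi(\hat\theta_j,\bar Z_{j-1})+\sqrt{\ell_j'/\ell_j}\;M_j\big(Y_j-\gamma_{\mathcal F}(\hat\theta_j)\big)+\ell_j^{-1/2}(I-M_jM_j^{\mathsf T})^{1/2}\eta_j .
$$

Here $\bar Z_j=t_j^{-1}\sum_{r\le j}\ell_rZ_r$, $M_j=M(\hat\theta_j,\bar Z_{j-1})$, and the $\eta_j$ are independent standard Gaussian vectors. If $j\le2$ or the formula is undefined, set $Z_j=\ell_j^{-1/2}\eta_j$.

Condition on all normal signals and all reserved signals, and let $P$ be the resulting law of $(Z_j)$. Given its past, $Z_j$ has law $\mathsf N(m_j,I/\ell_j)$, where $m_j$ is a function of that past.

*Step 3: comparison with a perfect lie.* Define $Q$ by drawing $\beta$ uniformly from $V$, and then drawing $Z_j\sim\mathsf N(a(\theta,\beta),I/\ell_j)$ independently. We claim that $Q\ll P$. The estimates below hold $Q$-almost surely for large $j$.

We have $|\bar Z_{j-1}-a(\theta,\beta)|=O(j^{-5/2}\log j)$. Write $\pi_j=\pi(\theta,\bar Z_{j-1})=a(\theta,\beta_j)$. By (14),

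$$m_j=\pi_j+O(j^{-3}\log j).$$

Under $Q$, the posterior density at $\beta'\in V$ given $Z_1,\dots,Z_{j-1}$ is proportional to
$$\exp\big(-t_{j-1}|\bar Z_{j-1}-a(\theta,\beta')|^2/2\big).$$
Let $r=j^{-2.4}$. The ball $|\beta'-\beta_j|\le r$ eventually lies in $V$. Since $a(\theta,\cdot)$ is bi-Lipschitz, the posterior mass outside this ball is at most $\exp(-cj^{0.2})$.

The residual $\bar Z_{j-1}-\pi_j$ is $o(r)$ and is orthogonal to the slice. Inside the ball, the exponent is therefore a constant plus a quadratic form in $\beta'-\beta_j$, up to an error $O(t_{j-1}r^3)$. By symmetry, the mean of $a(\theta,\beta')$ under the posterior restricted to the ball is

$$\pi_j+O(t_{j-1}r^4+r^2)=\pi_j+O(j^{-4.6}).$$

Let $a,a'$ be independent values of $a(\theta,\beta')$ under this restricted posterior. The $\chi^2$-divergence of the mixture $\mathbb E\,\mathsf N(a,I/\ell_j)$ from $\mathsf N(m_j,I/\ell_j)$ equals

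$$
\mathbb E\,e^{\ell_j(a-m_j)\cdot(a'-m_j)}-1=\ell_j|\mathbb Ea-m_j|^2+O(\ell_j^2r^4)=O(j^{-1.6}).
$$

Squared Hellinger distance is bounded by the $\chi^2$-divergence, and the discarded masses are summable. By (F3), $Q\ll P$.

*Step 4: actual signals and reports.* The actual strategy uses the kernels of (F4) twice. It obtains $Y_j$ from the coalition's unreserved signals, and it obtains the reports of block $j$ from $Z_j$. For finite alphabets, replace the output of each kernel, with probability $j^{-2}$, by a standard Gaussian vector or a uniform string, respectively. Each output law then dominates its target law and is within $O(j^{-2})$ of it in total variation. This strategy is agnostic.

For each $\beta\in V$, there is $\theta'_\beta\ne\theta$ with $\gamma_{\mathcal F}(\theta'_\beta)=a(\theta,\beta)$ and $\gamma_{\mathcal C}(\theta'_\beta)=\gamma_{\mathcal C}(\theta)$. Consider four laws for the reports of the whole network:

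1. the honest law at $\theta'_\beta$, averaged over $\beta$;
2. the law obtained from $Q$ through the output kernels;
3. the law obtained from $P$ through the output kernels;
4. the law of the actual strategy.

Each is absolutely continuous with respect to the next. The first relation follows from (F3) applied to the independent output blocks given $\beta$. The second is Step 3. The third follows from (F3) applied to the independent inputs $Y_j$.

Under the first law, an alarm of level less than one stays silent with positive probability. The network is also misled almost surely, by Lemma 2 and because $\theta\in\Theta^\circ$. The intersection of these events therefore has positive probability under the fourth law. ∎

## Appendix D. Proof of Theorem 3

Generically, any $d$ or fewer of the gradients $\nabla g_k$ are independent at a fixed point, and hence on a dense open set by analyticity. We assume this throughout. The maps $g_k$ and $\gamma_k$ have the same level sets, and their differentials have the same kernels.

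**Lemma 5 (Forgeries are exceptional).** *If $|\mathcal K|<d<|\mathcal S|$, then generically $(\mathcal S,\mathcal C)$ has no forgery.*

*Proof.* Suppose $\Gamma$ is a forgery. Its projection is open, so it contains a point $(\theta,a)$ over the dense open set above. Choose $|\mathcal K|$ coordinates in which the Jacobian of $g_{\mathcal K}$ is invertible. Near $\theta$ there is an analytic vector field $X\in\ker D_{\mathcal K}$ whose remaining coordinates equal a fixed standard basis vector.

By (1), $(X,0)$ is tangent to $\Gamma$. The integral curve $\theta(s)$ of $X$ therefore satisfies $(\theta(s),a)\in\Gamma$ for small $s$. Let $r=2d+1$. By (F5), on a smaller interval there is a $C^r$ curve $\vartheta(s)\ne\theta(s)$ such that

$$
g_{\mathcal K}(\theta(s)),\qquad g_{\mathcal F}(\vartheta(s)),\qquad g_{\mathcal C}(\vartheta(s))-g_{\mathcal C}(\theta(s))\qquad\text{are constant.} \tag{15}
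$$

Since $D$ is injective and $D_{\mathcal K}X=0$, we have $D_{\mathcal C}X\ne0$. Thus $\dot\vartheta\ne0$.

Differentiating (15) to orders $1,\dots,r$ at one point gives $(|\mathcal K|+|\mathcal S|)r$ equations. Regard as unknowns:

- the $m$ coefficients of the perturbation;
- the $d+|\mathcal K|r$ free Taylor coefficients of $\theta(\cdot)$;
- the $d+dr$ Taylor coefficients of $\vartheta(\cdot)$.

Polynomials of degree $2r+1=4d+3$ realize arbitrary Taylor expansions of order $r$ at two distinct points. To see this, multiply a polynomial of degree $r$ by the $(r+1)$st power of an affine function that vanishes at only one of the points, and add two such terms. Both curves have nonzero velocity, so the equations have full rank with respect to the perturbation alone.

Their solutions with distinct base points and $\dot\vartheta\ne0$ thus form a manifold of dimension

$$m+2d+(d-|\mathcal S|)r\le m-1 .$$

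Its projection to the space of perturbations is null. There are finitely many choices of coordinates, so the lemma follows. ∎

*Part 1.* Apply Lemma 5 with $\mathcal S=\mathcal C=\mathcal N$. In this case $\Lambda$ is the set of unidentified states, and any nonempty open subset of it is a forgery. So $\Lambda$ is a definable set with empty interior, and Assumption 2 holds. Applying Lemma 5 with $\mathcal S=\mathcal N$ and $\mathcal K=\mathcal N^m$ proves the claim about fewer than $d$ adversaries.

Now let $N=d+1\ge3$, with a single normal agent $k$. Choose a ball on which $\gamma_{\mathcal F}$ is an embedding and $\nabla g_k\ne0$. The pairs $\theta\ne\theta'$ in this ball with $g_k(\theta)=g_k(\theta')$ form a nonempty manifold, which embeds in $\Lambda$. Put

$$J(\theta)=\min\{|D_{\mathcal F}(\theta)v|:\nabla g_k(\theta)\cdot v=1\}.$$

Condition (1) holds wherever $J(\theta')\le J(\theta)$. If strict inequality holds at some pair, it holds on an open set. Otherwise, by exchanging $\theta$ and $\theta'$, equality holds everywhere. In both cases there is a forgery.

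*Part 2.* If $N\ge d+f+1$, each pair in Theorem 2 has $|\mathcal K|\le2f<d<|\mathcal S|$. Lemma 5 gives sufficiency.

If $N<d+f$, let the adversaries send constant reports. The law of the reports then depends on fewer than $d$ of the functions $g_k$. These form part of a local coordinate system. By Fubini's theorem they are not injective on any set of full measure, so the state is not learnable.

If $N=d+f$, let $f-1$ adversaries send constant reports, and number the other agents $1,\dots,d+1$. Work near a state $\theta_0$ where any $d$ of their means are local coordinates. For $q\in\mathbb R^{d+1}$ near the vector of means at $\theta_0$, let $P_q$ be the law of i.i.d. reports with means $q$.

Suppose agent 1 is also malicious and sends i.i.d. reports with a fixed mean $q_1$. By Fubini's theorem, for almost every $q$ a learning rule must converge under $P_q$ to the local state determined by $(q_k)_{k\ne1}$. The same argument with agent 2 shows that it must converge to the local state determined by $(q_k)_{k\ne2}$. These states agree only if $q$ is the vector of means of a single state. Such $q$ form a null set, a contradiction.

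*Part 3.* If $|\mathcal C|<d$, extend $g_{\mathcal C}$ to local coordinates, and let $\chi$ be a small translation in one of the added coordinates. It preserves $g_{\mathcal C}$ and null sets.

If $d<N<d+f$, take $\mathcal C=\mathcal N^n$. An informed coalition that samples its reports at $\chi(\theta^\star)$ reproduces the honest law at that state, and so blends in.

For learning, part 2 covers $N\le d+f$. If $d+f<N<d+2f$, take two disjoint coalitions of size $f$, and let $\mathcal C$ be the remaining agents. The first coalition imitating $\chi(\theta)$ at state $\theta$ produces the same law as the second imitating $\theta$ at state $\chi(\theta)$. No rule is correct almost everywhere against both. ∎

## Appendix E. Proof of Theorem 4

*Part 1.* Fix $(\theta_0,\theta_0')\in\Omega$. For some $v$, the range of $D_{\mathcal S}(\theta'_0)$ is disjoint from the compact convex set
$$\{(D_{\mathcal C}(\theta_0)v,w):|w|\le|D_{\mathcal K}(\theta_0)v|\}.$$
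Choose a linear functional that vanishes on the range and is positive on this set. The image under $\gamma_{\mathcal S}$ of a small neighborhood of $\theta'_0$ is a manifold. Choose a smooth $\phi(x)$ that vanishes on it and has this functional as its differential at $x^0=\gamma_{\mathcal S}(\theta'_0)$.

Then (8) holds with $\phi_y=0$. Lemma 3 gives the bound for pairs near $(\theta_0,\theta'_0)$. Finitely many such neighborhoods cover $\Omega$, and decreasing $c$ absorbs their number.

*Part 2.* By (F5), there are a closed ball $U\subset\Theta^\circ$ on which $\gamma$ is bi-Lipschitz and a Lipschitz map $\chi:U\to\Theta$ with $\chi(\theta)\ne\theta$ and $\gamma_{\mathcal N^n}\circ\chi=\gamma_{\mathcal N^n}$. Let $\hat\theta_i$ minimize $|y_i-\gamma(\theta)|$ over $U$, with $\hat\theta_0\in U$ arbitrary. Then $\mathbb E|\hat\theta_i-\theta^\star|^2=O(1/i)$, uniformly on $U$.

At time $i$, let the coalition sample its reports at the state $\chi(\hat\theta_{i-1})$. Let $P_t$ be the joint law of the signals and reports up to time $t$. Let $Q_t$ be the same law with $\chi(\theta^\star)$ in place of $\chi(\hat\theta_{i-1})$. The chain rule gives

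$$D_{KL}(Q_t\|P_t)\le C\sum_{i<t}\mathbb E|\hat\theta_i-\theta^\star|^2\le C'\log t\qquad(t\ge2).$$

Under $Q_t$, the reports have the honest law at $\chi(\theta^\star)$. By Lemma 1, the event $E$ in the statement has $Q_t(E)\ge1/3$ for large $B$. The data processing inequality gives
$$Q_t(E)\log\frac1{P_t(E)}\le C'\log t+\log2,$$
which is the claimed bound. ∎
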